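# Convex Credible Sets for the Multidimensional Mean: The Bayesian Bootstrap Is Extremal among Exchangeable Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a set estimate is wanted for the mean of a $d$-dimensional distribution, from a sample of size $n$. Choudhuri (1998) proved that the high density credible sets of the Bayesian bootstrap (BB) are convex, and that they stay convex for any other weights with a logconcave density. This paper determines what can be gained by changing the weights. All weights considered are exchangeable, nonnegative, sum to one and are independent of the data.

If, for a single $d$ with $2\le d<n$, the high density sets are convex for all nondegenerate data, then the posterior covariance is at most that of the BB. Equality holds only for the BB itself. For $d=1$ the bound fails by a factor $(n+1)/3$.

Next consider weights that give convex sets in every dimension. For normal data and fixed $d$ and $p$, the largest coverage that their level $1-p$ credible sets can have is
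$$1-p-(d+3)\,qK'(q)/n+o(1/n),$$
where $K$ is the $\chi^2_d$ distribution function and $K(q)=1-p$. The BB attains this expansion. Explicit Dirichlet weights remove the $1/n$ term, at the cost of convexity for some data. Finally, members of the convex class with asymptotically correct normal coverage are all inflated, to first order, by the same amount by one distant outlier.

# Chapter 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a distribution $F_0$ on $\mathbb R^d$ with mean $\mu(F_0)$. Let $\Omega_n$ be the simplex of probability vectors in $\mathbb R^n$. By a *scheme* we mean an exchangeable random vector $W\in\Omega_n$, independent of the sample. Its *posterior* is the conditional law, given the sample, of
$$\mu_W=\sum_{i=1}^n W_iX_i .$$
The BB of Rubin (1981) is the scheme $U$ that is uniform on $\Omega_n$.

A distribution is *strongly unimodal* if it has a density $g$, with values in $[0,\infty]$, for which all the sets $\{g\ge c\}$ are convex. Data are *nondegenerate* if they do not lie in a hyperplane.

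DEFINITION 1.1. For $1\le d<n$, a scheme is *$d$-convex* if its posterior is strongly unimodal for all nondegenerate data in $\mathbb R^d$. It is *convex* if it is $d$-convex for every such $d$.

Choudhuri (1998, Theorem 2.2 and Corollary 2.1) proved that $U$ is convex, and that so is every scheme with a logconcave density on $\Omega_n$. The BB undercovers in small samples and is sensitive to outliers, so one may hope to find a better scheme in this large class.

This paper shows that the BB is already extremal. Among $d$-convex schemes with $d\ge2$, it is the unique one of largest posterior covariance. Among convex schemes, it has the largest normal coverage up to $o(1/n)$. Moreover, convex schemes with the correct limiting normal coverage are asymptotically equivalent to it on all data sets at once.

Chapter 2 reviews earlier work. Chapter 3 contains the finite sample results. Chapter 4 gives the lower bound on the coverage error and the consequence for outliers.

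# Chapter 2. Random Weighting and Unimodality: A Short Review

## 2.1 Other weights and related inequalities

General bootstrap weights were studied by Lo (1991), Mason and Newton (1992) and Barbe and Bertail (1995). Weng (1989) examined the second order behavior of Dirichlet weights. This literature tunes the moments of the weights, without restricting the shape of the posterior. For empirical likelihood, a Bartlett correction removes the $1/n$ coverage error (DiCiccio, Hall and Romano: 1991). Recent simulations in which the BB undercovers appear in Owen (2025). The BB has been justified by limits of priors (Gasparini: 1995) and by invariance (Terenin and Draper: 2017). We know of no earlier characterization by the shape of its credible sets.

The inequality in Theorem 3.1 is the easy half of that theorem. It is a relative of the extremal property of the exponential law among logconcave life distributions (Karlin, Proschan and Barlow: 1961; see also Barlow and Mendel: 1992). The equality case is harder, because all moments of $W$ must be recovered from a qualitative assumption on planar projections.

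Some ideas in the proofs are borrowed. The pairwise averaging in Section 3.2 is that of Kipnis, Marchioro and Presutti (1982). Lemma 4.3 is in the spirit of second order concentration for random projections (Bobkov, Chistyakov and Götze: 2020), and uses the moment method of Hoeffding (1951). No novelty is claimed for Lemma 4.1, or for the unimodality calculation in Section 3.3.

## 2.2 Results used in the proofs

RESULT 2.1. (*Harris's inequality; Esary, Proschan and Walkup 1967*) Let $\xi$ have independent real coordinates. If $f$ is bounded and coordinatewise nondecreasing, and $h$ is integrable and coordinatewise nonincreasing, then $Ef(\xi)h(\xi)\le Ef(\xi)\,Eh(\xi)$.

RESULT 2.2. (*Strassen 1965*) Let $W,U$ be bounded random vectors with $E\phi(W)\le E\phi(U)$ for all convex $\phi$. Then they can be coupled so that $E(U\mid W)=W$.

RESULT 2.3. (*Funk–Hecke and Laplace formulas; Müller 1966*) Let $f=\sum f_j$ be the spherical harmonic expansion of a bounded Borel function on the unit sphere of $\mathbb R^N$, $N\ge3$, with its uniform probability. For a Haar orthogonal matrix $R$ and unit vectors $\theta,\theta'$,
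$$Ef(R\theta)f(R\theta')=\sum_{j\ge0}\|f_j\|_2^2P_j(\theta\cdot\theta'),\qquad P_j(t)=E\big(t+i\sqrt{1-t^2}\,\zeta\big)^j .$$
Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

RESULT 2.4. (*Ranga Rao 1962; Shephard and Webster 1965*) Weak convergence to an absolutely continuous law on $\mathbb R^d$ is uniform over Borel convex sets. On compact convex sets with nonempty interior, the Hausdorff metric and the volume of the symmetric difference define the same topology.

# Chapter 3. Convexity and the dispersion of the posterior

Put
$$\gamma(W)=\tfrac12n(n+1)\,E(W_1-W_2)^2 ,$$
so that $\gamma(U)=1$. Exchangeability gives $\operatorname{Cov}W=\gamma(W)\operatorname{Cov}U$. Hence, for any fixed data, $\mu_W$ has mean $\bar X_n$ and
$$\operatorname{Cov}\mu_W=\gamma(W)\operatorname{Cov}\mu_U=\frac{\gamma(W)}{n(n+1)}\sum_i(X_i-\bar X_n)(X_i-\bar X_n)^T .$$
The Dirichlet scheme with all parameters equal to $a$ has $\gamma=(n+1)/(na+1)$.

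## 3.1 A characterization of the BB

THEOREM 3.1. *Let $W$ be $d$-convex for some $d$ with $2\le d<n$. Then $\gamma(W)\le1$, with equality if and only if $W$ is uniform on $\Omega_n$.*

Neither logconcavity nor any independence structure is assumed. Lemma 3.1 extracts a linear consequence of convexity, and Lemmas 3.2 and 3.3 form an induction on moments. Write $D=W_1-W_2$ and $S=W_1+W_2$.

LEMMA 3.1. *Let $W$ be $d$-convex, $d\ge2$. Let $T=\sum W_it_i$, where $t_i\in\mathbb R^l$, $l\le d-1$ and $t_1=t_2$. Given $T$, the law of $D$ is a mixture of uniform laws on intervals $(-r,r)$, $r>0$.*

PROOF: Modulo the constant $\sum W_i$, the linear forms whose first two coefficients agree make up a space of dimension $n-2\ge d-1$. So $T$ is an affine function of a vector $T'$ of $d-1$ linearly independent elements of this space. The vector $(D,T')$ is $\mu_W$ for a nondegenerate data set, and therefore has a strongly unimodal density $g(u,t)$.

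By exchangeability, $\min\{g(u,t),g(-u,t)\}$ is a version of this density. It is even in $u$ and has convex upper level sets, so it is nonincreasing in $|u|$. This proves the assertion given $T'$, and averaging proves it given $T$. □

Taking $T=S$ shows that $|D|<S$ almost surely.

For a function $\psi(u,s)$ put $\bar\psi(s)=\frac12\int_{-1}^1\psi(sv,s)\,dv$. Let $L$ denote an arbitrary linear form in $W_3,\dots,W_n$. For $m\ge0$, consider the property
$$E[L^m\psi(D,S)]=E[L^m\bar\psi(S)]\quad\text{for all }L\text{ and all bounded Borel }\psi.\tag{$A_m$}$$

LEMMA 3.2. *If $\gamma(W)=1$ and $(A_j)$ holds for all $j<m$, then $W$ and $U$ have the same moments up to degree $m+2$.*

PROOF: For a multi-index $\alpha$, let $M(\alpha)=E\prod_i(W_i^{\alpha_i}/\alpha_i!)$. This function is symmetric. Since $\sum W_i=1$,
$$\sum_i(\alpha_i+1)M(\alpha+e_i)=M(\alpha).\tag{3.1}$$
For $U$, its value in degree $r$ is $c_r=(n-1)!/(n+r-1)!$. The moments of degree at most two agree because $\gamma(W)=1$. Let $3\le r\le m+2$, and assume agreement in degree $r-1$.

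If $|\alpha|=r$ and $\alpha_1+\alpha_2\ge3$, then $j=\alpha_3+\dots+\alpha_n<m$. Comparing coefficients in $(A_j)$ and evaluating a beta integral gives
$$M(\alpha)=M(\alpha_1+\alpha_2,0,\alpha_3,\dots,\alpha_n).$$
By repeated merging, $M(\alpha)=M(re_1)$ whenever some entry of $\alpha$ is at least two. Now (3.1) at $(r-1)e_1$ reads $(n+r-1)M(re_1)=c_{r-1}$, so this common value is $c_r$.

If $r\le n$, there remains the index $\alpha$ consisting of $r$ ones. Equation (3.1), at the index consisting of $r-1$ ones, gives
$$2(r-1)c_r+(n-r+1)M(\alpha)=c_{r-1}.$$
Thus $M(\alpha)=c_r$ here too. □

LEMMA 3.3. *Let $W$ be $d$-convex, $d\ge2$. Suppose that $(A_j)$ holds for all $j<m$, and that $E[L^m(S^2-3D^2)]=0$ for all $L$. Then $(A_m)$ holds.*

PROOF: Call a locally bounded Borel function $\psi$ *admissible* if it vanishes outside $\{|u|<s\}$ and
$$\int_{-r}^r\psi(u,s)\,du\ge0\quad\text{for }0\le r\le s,\quad\text{with equality at }r=s .$$
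If $\psi$ is admissible, then $\bar\psi=0$, and $I\psi(u,s)=\int_{-\infty}^s\psi(u,s')\,ds'$ is admissible.

We claim that an admissible $\psi$ which is continuous on $\{|u|<s<2\}$ satisfies
$$E[L^m\psi(D,S)]\ge0 .\tag{3.2}$$
For $m=0$ this is Lemma 3.1. For $m\ge1$, apply that lemma with $T=S+\varepsilon L$, and use Taylor's formula:
$$\begin{aligned}0\le E\,I^m\psi(D,S+\varepsilon L)&=\sum_{j<m}\frac{\varepsilon^j}{j!}E[L^jI^{m-j}\psi(D,S)]\\&\quad+\frac{\varepsilon^m}{(m-1)!}\int_0^1(1-v)^{m-1}E[L^m\psi(D,S+v\varepsilon L)]\,dv.\end{aligned}$$
Each term of the sum vanishes by $(A_j)$. Divide by $\varepsilon^m$ and let $\varepsilon\downarrow0$. Since $|D|<S\le1$ almost surely, dominated convergence gives (3.2).

Let $P(u,s)$ be a polynomial. The polynomial $\int_{-r}^r\{P(u,s)-\bar P(s)\}\,du$ is odd in $r$ and vanishes at $r=s$. So it equals $r(s^2-r^2)Q(r,s)$ for a polynomial $Q$. Also
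$$\int_{-r}^r(s^2-3u^2)\,du=2r(s^2-r^2).$$
With $c=\max_{[0,2]^2}|Q|$, both functions
$$\big\{c(s^2-3u^2)\pm(P(u,s)-\bar P(s))\big\}\,1\{|u|<s<2\}$$
are therefore admissible. By (3.2) and the hypothesis, $E[L^m\{P(D,S)-\bar P(S)\}]=0$. Polynomials determine finite signed measures on a compact set, so $(A_m)$ follows. □

**Proof of Theorem 3.1.** By Lemma 3.1 and $|D|\le S$, we have $3ED^2\le ES^2$, that is, $EW_1^2\le2EW_1W_2$. Together with
$$nEW_1^2+n(n-1)EW_1W_2=1,$$
this gives $EW_1^2\le2/\{n(n+1)\}=EU_1^2$. Hence $\gamma(W)\le1$.

Suppose that $\gamma(W)=1$ and that $(A_j)$ holds for $j<m$, which is vacuous for $m=0$. By Lemma 3.2, $E[L^m(S^2-3D^2)]$ has the same value as under $U$. That value is zero, because under $U$ the variable $D$ is uniform on $(-S,S)$ given $U_3,\dots,U_n$. Lemma 3.3 now yields $(A_m)$.

By induction all the $(A_m)$ hold. So all moments of $W$ and $U$ agree, and their laws coincide. □

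## 3.2 Extension to convex functions

From dimension three onward, the comparison extends beyond second moments.

THEOREM 3.2. *Let $W$ be $d$-convex, $3\le d<n$, and let $l\le d-2$. For all $x_1,\dots,x_n\in\mathbb R^l$ and every convex $\phi:\mathbb R^l\to\mathbb R$,*
$$E\phi\Big(\sum W_ix_i\Big)\le E\phi\Big(\sum U_ix_i\Big).$$

PROOF: Denote the two sides by $\Phi_W(x)$ and $\Phi_U(x)$. Obtain $x^v$ from $x$ by replacing both $x_1$ and $x_2$ with $vx_1+(1-v)x_2$.

Apply Lemma 3.1 with $T=(S,\sum_{i\ge3}W_ix_i)$. Given $T$, the integrand is a convex function of $D$, and the mixing radii satisfy $r\le S$. The average of a convex function over $(-r,r)$ is nondecreasing in $r$. Therefore
$$\Phi_W(x)\le\int_0^1\Phi_W(x^v)\,dv .$$
For $U$ this is an equality. So the continuous symmetric function $\Delta=\Phi_W-\Phi_U$ satisfies the same inequality.

Let $G$ be the convex hull of the given points. Among the maximizers of $\Delta$ on $G^n$, choose $x$ with least $\sum|x_i|^2$. By the inequality and continuity, $x^{1/2}$ is also a maximizer, which forces $x_1=x_2$. By symmetry all the $x_i$ coincide, and then $\Delta(x)=0$. □

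## 3.3 The case of univariate data

The restriction $d\ge2$ in Theorem 3.1 cannot be dropped.

PROPOSITION 3.1. *The Dirichlet scheme with parameters $2/n$ is $1$-convex and has $\gamma=(n+1)/3$. For even $n$, no $1$-convex scheme has larger $\gamma$.*

PROOF: Let $z=x+i\varepsilon$ with $\varepsilon>0$. The Markov–Krein identity (Cifarelli and Regazzini: 1990) states that
$$E(z-\mu_W)^{-2}=\prod_j(z-X_j)^{-2/n}.$$
The imaginary part of the left side is $\pi$ times the derivative of the density of $\mu_W$ plus an independent Cauchy variable of scale $\varepsilon$. Its sign is that of $-\sin\{\frac2n\sum_j\arg(z-X_j)\}$. The angle decreases from $2\pi$ to $0$ as $x$ increases, so this density is unimodal. Univariate unimodality is preserved by weak limits (Dharmadhikari and Joag-Dev: 1988), and $\mu_W$ is absolutely continuous. This proves the first claim.

For the second, put half the data at $1$ and half at $-1$. The posterior is symmetric and unimodal on $[-1,1]$, so its variance $\gamma/(n+1)$ is at most $1/3$. □

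# Chapter 4. Limits on coverage and robustness

## 4.1 Comparison of convex schemes with the BB

Let $\mathcal C_W$ be a set of least volume among those with posterior probability $1-p$. Ties are resolved by any measurable affine equivariant rule that returns a convex set when the posterior is strongly unimodal. For a nonsingular normal $F_0$ on $\mathbb R^d$, define the coverage probability
$$\operatorname{cp}_n(W)=P\{\mu(F_0)\in\mathcal C_W\}.$$
Let $K$ be the $\chi^2_d$ distribution function, and let $K(q)=1-p$. For fixed $b\ge0$ and $n>b$, let $W^b$ be the Dirichlet scheme with parameters $1-b/n$. Thus $W^0=U$.

THEOREM 4.1. *Fix $d\ge1$ and $0<p<1$. As $n\to\infty$,*
$$\sup_{W\ \mathrm{convex}}\operatorname{cp}_n(W)=1-p-\frac{(d+3)\,qK'(q)}n+o(1/n),\tag{4.1}$$
*whereas for every fixed $b\ge0$,*
$$\operatorname{cp}_n(W^b)=1-p-\frac{(d+3-b)\,qK'(q)}n+o(1/n).\tag{4.2}$$

OBSERVATION 4.1. The choice $b=d+3$ removes the $1/n$ error. But $\gamma(W^b)>1$ for $b>0$, so by Theorem 3.1 convexity fails for some data in every dimension from $2$ to $n-1$. The bound (4.1) concerns credible sets at their stated level. It does not apply to sets enlarged afterwards.

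OBSERVATION 4.2. The proof of (4.1) uses convexity in dimension $n-1$, which every scheme with a logconcave density has. We do not claim (4.1) under convexity in the dimension of the data alone.

Following Choudhuri (1998), measure the inflation caused by an outlier $X_n$ by
$$J_W=\sup\{|x-\bar X_{n-1}|:x\in\mathcal C_W\}.$$

THEOREM 4.2. *Let $W=W^{(n)}$ be convex schemes whose normal coverage tends to the nominal level, for one dimension and one level. Then $\gamma(W)\to1$, and the following hold.*

*(i) There is a coupling of $W$ and $U$ under which, for every data set,*
$$E(\mu_W-\mu_U)(\mu_W-\mu_U)^T=\{1-\gamma(W)\}\operatorname{Cov}\mu_U .$$

*(ii) Fix any $d$ and $p$. Consider data sets in which $X_1,\dots,X_{n-1}$ stay in a bounded set and their sample dispersion matrix has a nonsingular limit. Suppose that $M_n=|X_n-\bar X_{n-1}|$ satisfies $M_n/\sqrt n\to\infty$. Then*
$$nJ_W/M_n\longrightarrow\tfrac12\chi^2_{d+1,1-p},$$
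*one half of the $1-p$ quantile of $\chi^2_{d+1}$.*

So no asymptotically correct convex scheme has a smaller inflation constant than the BB.

OBSERVATION 4.3. Theorem 3.2 of Choudhuri (1998) gives the approximate BB constant $-\log p$ in every dimension. Part (ii) confirms it for $d=1$ and shows that it is too small for $d\ge2$. That value is a quantile of the projection on the direction of the outlier, and the credible set reaches beyond this quantile.

Table 4.1: The two constants for $p=.05$.

| $d$ | $(d+3)qK'(q)$ | $\frac12\chi^2_{d+1,1-p}$ |
|---|---|---|
| 1 | 0.458 | 2.996 |
| 2 | 0.749 | 3.907 |
| 3 | 1.051 | 4.744 |

## 4.2 Proof of Theorem 4.1

Put $N=n-1$, identify $\mathbf 1^\perp$ with $\mathbb R^N$, and let
$$y=\sqrt n\,(W-n^{-1}\mathbf 1),\qquad V=|y|^2,\qquad\text{so that}\quad EV=\gamma(W)\frac{n-1}{n+1}.$$
The first two lemmas concern the weights alone.

LEMMA 4.1. *If $W$ is convex, then $E\phi(W)\le E\phi(U)$ for every bounded Borel Schur-convex $\phi$ on $\Omega_n$. In particular, $V$ and $\max W_i$ are stochastically largest for $U$.*

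PROOF: Take the vertices of a simplex as data. Then $W$ has a density $h$, relative to the law of $U$, with convex upper level sets. Taking the minimum over permutations makes $h$ symmetric, and hence Schur-concave (Marshall and Olkin: 1979).

Let $v_j$ have its first $j$ coordinates equal to $1/j$ and the others zero. The decreasing rearrangement of $U$ is uniform on the convex hull of $v_1,\dots,v_n$. It therefore has the law of
$$v_n+\sum_{j<n}\xi_{(j)}(v_j-v_{j+1}),$$
where the $\xi_{(j)}$ are the order statistics of $n-1$ independent uniform variables $\xi_i$. Every partial sum of this vector is nondecreasing in every $\xi_i$. So $\phi$ is nondecreasing and $h$ is nonincreasing in $\xi$, and Result 2.1 applies. □

LEMMA 4.2. *For $W=W^b$, we have $EV=1+(b-2)/n+O(n^{-2})$ and $nE(V-1)^2\to4$. For every fixed $r\ge1$, the $L^r$ norms satisfy*
$$\|V-1\|_r+\sup_{|e|=1}\|e\cdot y\|_r=O(n^{-1/2}),\qquad\sup_z\big\||y-z|^{-1}\big\|_r=O(1).$$
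*Also $P(\max W_i>n^{-9/10})=o(1/n)$, both for $W^b$ and uniformly over convex schemes.*

PROOF: The mean is $(n-1)/(n+1-b)$. For the other claims, first take $b=0$. Write $U_i=Y_i/(n\bar Y)$ with independent standard exponentials $Y_i$. Then
$$V-1=\frac{\overline{Y^2}-2\bar Y^2}{\bar Y^2},\qquad e\cdot y=\frac{\sum e_i(Y_i-1)}{\sqrt n\,\bar Y}\quad(e\perp\mathbf 1).$$
Rosenthal's inequality and the bounded negative moments of $\bar Y$ give the first norm bound. The limit $4$ is $\operatorname{Var}(Y_1^2-4Y_1)$, by the delta method and uniform integrability.

The vector $y$ is uniform on a simplex of volume $n^{n/2}/N!$. Hence $P(|y-z|\le\varepsilon)\le(C\varepsilon)^N$ for an absolute constant $C$, which gives the second norm bound. The last claim follows from $P(\max U_i>x)\le n(1-x)^{n-1}$ and Lemma 4.1.

The likelihood ratio $\ell$ of $W^b$ to $U$ satisfies
$$E\ell(U)^2=\frac{\Gamma(n-b)^2}{\Gamma(n)\Gamma(n-2b)}\left\{\frac{\Gamma(1-2b/n)}{\Gamma(1-b/n)^2}\right\}^n\longrightarrow1 .$$
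Thus $\ell\to1$ in $L^2$, and the Cauchy–Schwarz inequality transfers the claims to $W^b$. □

**Reduction to a ball.** By equivariance take $F_0=N_d(0,I)$. Let $\hat\Sigma$ be the sample dispersion matrix with divisor $N$. The $n\times d$ residual matrix equals $\sqrt N\,\Theta\hat\Sigma^{1/2}$, where $\Theta$ is a uniform orthonormal $d$-frame in $\mathbf 1^\perp$, independent of $(\bar X_n,\hat\Sigma)$.

Apply the map $x\mapsto\sqrt n\,\hat\Sigma^{-1/2}(x-\bar X_n)$. The posterior becomes the law of $\sqrt N\,\Theta^Ty$ given $\Theta$. Denote its density by $g_\Theta$ and its credible set by $C_\Theta$. The true mean becomes a vector independent of $\Theta$, whose law $\tau$ has Hotelling's density
$$\tau_n(z)\propto(1+|z|^2/N)^{-n/2}.$$
For a unit vector $\theta\perp\mathbf 1$, the vector $\sqrt N\,\Theta^T\theta$ has density
$$\beta_n(z)\propto(1-|z|^2/N)_+^{(N-d-2)/2}.$$
Let $H_n$ and $K_n$ be the distribution functions of $|z|^2$ under $\tau_n$ and $\beta_n$. Expanding these explicit densities shows that both are within $O(1/n)$ of the standard normal density $\varphi$ in $L^2$. It also gives, uniformly on compact subsets of $(0,\infty)$,
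$$\begin{aligned}H_n(s)&=K(s)-\frac{s(s+d)}{2n}K'(s)+O(n^{-2}),\\K_n(s)&=K(s)+\frac{s(s-d-2)}{2n}K'(s)+O(n^{-2}).\end{aligned}\tag{4.3}$$

Let $F_\Theta(s)$ be the posterior probability of $\{|z|^2\le s\}$, so that $EF_\Theta(s)=EK_n(s/V)$. Let $s_\Theta$ be the least solution of $F_\Theta(s)=1-p$, and put $B_\Theta=\{|z|^2\le s_\Theta\}$. By definition, $\operatorname{Leb}C_\Theta\le\operatorname{Leb}B_\Theta$. Since $\tau_n$ decreases radially,
$$\operatorname{cp}_n(W)=E\tau(C_\Theta)\le E\tau(B_\Theta)=EH_n(s_\Theta).\tag{4.4}$$
The next lemma shows that the randomness of $\Theta$ is negligible at order $1/n$.

LEMMA 4.3. *The standard deviation of $F_\Theta(s)$ is $o(1/n)$, uniformly in $s\ge q/2$ and over convex schemes. The same holds for $W^b$.*

PROOF: Let $\sigma$ be a uniform random permutation, and let $\theta,\theta'$ be unit vectors in $\mathbf 1^\perp$. Grouping equal indices gives
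$$E(\theta\cdot\sigma\theta')^r=\sum_{\mathcal P}\frac{a_{\mathcal P}(\theta)\,a_{\mathcal P}(\theta')}{n(n-1)\cdots(n-|\mathcal P|+1)}.\tag{4.5}$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$, and $a_{\mathcal P}(\theta)$ is the sum of $\prod_{B\in\mathcal P}\theta_{i_B}^{|B|}$ over distinct indices $i_B$. The first three moments are
$$0,\qquad\frac1N,\qquad\frac n{(n-1)(n-2)}\sum_i\theta_i^3\sum_i\theta_i'^3.\tag{4.6}$$

Suppose that $m=\max|\theta_i|\le n^{-1/3}$, and put $t=\theta\cdot\sigma\theta$. By inclusion and exclusion, $a_{\mathcal P}$ is a fixed combination of products of power sums, indexed by the coarsenings of $\mathcal P$. We have $\sum\theta_i=0$, $\sum\theta_i^2=1$ and $|\sum\theta_i^j|\le m^{j-2}$ for $j\ge3$. Consequently:

- if $|\mathcal P|>r/2$, then $a_{\mathcal P}=O(1)$;
- if $|\mathcal P|<r/2$, then $a_{\mathcal P}=O(m^{r-2|\mathcal P|})$;
- if $|\mathcal P|=r/2$, then $a_{\mathcal P}$ tends to one for pairings and to zero otherwise.

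Since $nm^4\to0$, (4.5) shows that each moment of $\sqrt n\,t$ tends to the standard normal moment, uniformly in such $\theta$. The moments of $\sqrt n\,\zeta$, with $\zeta$ as in Result 2.3, have the same limits.

Now $P_2(t)=(Nt^2-1)/(N-1)$, so $EP_2(t)=0$ by (4.6). With independent standard normal $Z,Z'$,
$$n^2EP_4(t)\to E(Z+iZ')^4=0.$$
For all $j\ge6$, we have $E|P_j(t)|\le E(t^2+\zeta^2)^3=O(n^{-3})$. Result 2.3 therefore gives, uniformly over even functions $f$ with $0\le f\le1$,
$$\operatorname{Var}_R\,E_\sigma f(R\sigma\theta)=\sum_{j=2,4,\dots}\|f_j\|_2^2\,EP_j(t)=o(n^{-2}).\tag{4.7}$$

By exchangeability, $F_\Theta(s)$ is the average over $y$ of
$$F_{\Theta,y}(s)=P_\sigma(N|\Theta^T\sigma y|^2\le s).$$
By Minkowski's inequality, its standard deviation is at most the average over $y$ of their standard deviations. There are three cases.

CASE 1. $\max W_i>n^{-9/10}$. This has probability $o(1/n)$ by Lemma 4.2.

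CASE 2. $V<n^{-1/10}$. The variance of $F_{\Theta,y}(s)$ is at most $1-K_n(qn^{1/10}/2)$. This is $o(n^{-2})$, since each moment of $K_n$ is bounded in $n$.

CASE 3. Otherwise $\theta=y/|y|$ satisfies $\max|\theta_i|\le n^{-7/20}$. Write $\Theta=R^T\Theta_0$ for a fixed frame $\Theta_0$, and apply (4.7) to $f(x)=1\{NV|\Theta_0^Tx|^2\le s\}$. □

**The upper bound.** For $W^b$, expand $K_n(s/V)$ about $V=1$, using (4.3) and Lemma 4.2. The first two derivatives of $v\mapsto K(s/v)$ at $1$ are $-sK'(s)$ and $-sK'(s)(s-d-2)/2$. Hence, uniformly on compact subsets of $(0,\infty)$,
$$EF_\Theta(s)=K(s)+\frac{sK'(s)}n\Big\{2-b-\frac{s-d-2}2\Big\}+o(1/n).\tag{4.8}$$
Put
$$s_b=q-\frac qn\Big\{2-b-\frac{q-d-2}2\Big\}.$$
By (4.3),
$$H_n(s_b)=1-p-(d+3-b)qK'(q)/n+O(n^{-2}).\tag{4.9}$$

The posterior mean of $|z|^2$ is $d\,EV$. So for large $n$, Markov's inequality gives $s_\Theta\le2d/p$, both for $W^b$ and for every convex scheme.

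By (4.8) there are $c>0$ and $\delta_n=o(1/n)$ with the following property. If $s\in[q/2,2d/p]$ and $|s-s_b|\ge\delta_n$, then $EF_\Theta(s)-(1-p)$ has the sign of $s-s_b$ and modulus at least $c|s-s_b|$. Enlarge $\delta_n$ so that it also bounds the standard deviations in Lemma 4.3. Chebyshev's inequality gives
$$P(s_\Theta>s_b+x)\le\delta_n^2/(cx)^2,\qquad x\ge\delta_n.\tag{4.10}$$
The same bound holds for $P(s_\Theta\le s_b-x)$ when $\delta_n\le x\le s_b-q/2$. Integration yields $E|s_\Theta-s_b|=o(1/n)$. Also $|H_n(s)-H_n(s_b)|\le C|s-s_b|$ for all $s\ge0$. Therefore
$$EH_n(s_\Theta)=H_n(s_b)+o(1/n)\qquad\text{for }W^b.\tag{4.11}$$

For a convex scheme, Lemma 4.1 shows that $EK_n(s/V)$ is at least its value under $U$. So (4.10) holds with $b=0$, uniformly over convex schemes. Hence $EH_n(s_\Theta)\le H_n(s_0)+o(1/n)$ uniformly. With (4.4) and (4.9), this proves the upper bound in (4.1).

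**Attainment.** It remains to show that (4.4) loses only $o(1/n)$ for $W^b$.

LEMMA 4.4. *For $W^b$, $E\int(g_\Theta-\tau_n)^2=O(n^{-2})$.*

PROOF: Write $f^{(v)}(z)=v^{-d/2}f(z/\sqrt v)$. Then $\bar g=Eg_\Theta=E\beta_n^{(V)}$. In $L^2(\mathbb R^d)$,
$$\|\beta_n^{(v)}-\varphi^{(v)}\|\le Cv^{-d/4}/n,$$
$$\big\|\varphi^{(v)}-\varphi-(v-1)\,\partial_v\varphi^{(v)}|_{v=1}\big\|\le C(v-1)^2(1+v^{-d/4}).$$
Lemma 4.2 gives $\|\bar g-\varphi\|=O(1/n)$. It thus suffices to bound $E\int(g_\Theta-\bar g)^2$.

Let $y'$ be an independent copy of $y$, and let $R$ be an independent Haar orthogonal map of $\mathbf 1^\perp$. For fixed $x\ne0$, the density of $\sqrt N\,\Theta^Tx$ is continuous and has its maximum $\beta_n(0)|x|^{-d}$ at the origin. Smoothing by a normal kernel and letting the bandwidth vanish therefore gives
$$E\int g_\Theta^2=\beta_n(0)E|y-y'|^{-d},\qquad\int\bar g^2=\beta_n(0)E|y-Ry'|^{-d}.$$
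The passage to the limit is dominated, by Lemma 4.2. We must show that these two quantities differ by $O(n^{-2})$.

Each integrand on the right has the form $(V+V')^{-d/2}(1-\rho t)^{-d/2}$. Here $V'=|y'|^2$, $\rho=2\sqrt{VV'}/(V+V')\le1$, and $t$ is the cosine of the angle between the two vectors. Expand to third order in $t$. The remainder is at most $Ct^4$ times the integrand. By Hölder's inequality and Lemma 4.2, applied conditionally on the second vector, its expectation is $O(n^{-2})$.

To compare the polynomial parts, condition on the unordered coordinates of $y$ and $y'$. In the first expression the moments of $t$ are given by (4.6). In the second they are $0$, $1/N$ and $0$. Only the cubic terms differ, and their difference is at most
$$\frac Cn\,E\Big[(V+V')^{-d/2}(VV')^{-3/2}\sum_i|y_i|^3\sum_i|y_i'|^3\Big].$$
By Lemma 4.2 each of the two sums is $O(n^{-1/2})$ in every $L^r$, so this is $O(n^{-2})$. □

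The sets $B_\Theta$ and $C_\Theta$ have the same posterior probability. Hence
$$\tau(B_\Theta)-\tau(C_\Theta)=\int(1_{B_\Theta}-1_{C_\Theta})(\tau_n-g_\Theta)\le\|\tau_n-g_\Theta\|\,\{\operatorname{Leb}(B_\Theta\triangle C_\Theta)\}^{1/2}.\tag{4.12}$$
The volumes are uniformly bounded, so the left side tends to zero in probability.

Let $\lambda$ be the value of $\tau_n$ on the boundary of $B_\Theta$. Since $\operatorname{Leb}C_\Theta\le\operatorname{Leb}B_\Theta$, the left side of (4.12) is at least $\int_{B_\Theta\setminus C_\Theta}(\tau_n-\lambda)$. Now $s_\Theta\to q$ in probability, $\tau_n\to\varphi$ uniformly, and $\varphi$ is strictly decreasing in $|z|$. It follows that
$$\operatorname{Leb}(B_\Theta\triangle C_\Theta)\le2\operatorname{Leb}(B_\Theta\setminus C_\Theta)\to0$$
in probability, and so in mean.

By the Cauchy–Schwarz inequality and Lemma 4.4, the expectation of (4.12) is $o(1/n)$. With (4.9) and (4.11), this proves (4.2). The case $b=0$ completes (4.1), since $U$ is convex. □

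## 4.3 Proof of Theorem 4.2

Suppose that $\gamma(W)$ stays below some number less than one along a subsequence. By Lemmas 4.1 and 4.2, $V$ is uniformly integrable, and along a further subsequence $V\Rightarrow V_\infty\in[0,1]$ with $EV_\infty<1$.

Work at the dimension and level of the hypothesis. Then $EF_\Theta(s)\to EK(s/V_\infty)$, and this limit exceeds $1-p$ for some $s\in(q/2,q)$. Lemma 4.3 and (4.4) give $\limsup\operatorname{cp}_n(W)\le K(s)<1-p$ along the subsequence, a contradiction. Hence $\gamma(W)\to1$.

The symmetrization of a convex function is Schur-convex. So Lemma 4.1 and Result 2.2 provide a coupling with $E(U\mid W)=W$. Under it,
$$\operatorname{Cov}(U-W)=\operatorname{Cov}U-\operatorname{Cov}W=\{1-\gamma(W)\}\operatorname{Cov}U,$$
which proves (i).

For (ii), translate and rotate so that $\bar X_{n-1}=0$ and $X_n=M_ne_1$. It suffices to argue along subsequences on which the rotated dispersion matrices converge. Let
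$$\Lambda_n=\operatorname{diag}(n/M_n,\sqrt n,\dots,\sqrt n).$$
The exponential representation of $U$ and the Lindeberg theorem give $\Lambda_n\mu_U\Rightarrow(Y,Z)$. Here $Y$ is standard exponential, and $Z$ is an independent $N_{d-1}(0,\Sigma')$ vector with $\Sigma'$ nonsingular. The covariance of $\Lambda_n\mu_U$ is bounded, so by (i) the vector $\Lambda_n\mu_W$ has the same limit.

Denote the limit law by $\nu$ and its density by $g$. Since $2Y+Z^T\Sigma'^{-1}Z$ is $\chi^2_{d+1}$, the credible set of $\nu$ is the convex body
$$C=\{g\ge\lambda\}=\{(u,z):u\ge0,\ 2u+z^T\Sigma'^{-1}z\le\chi^2_{d+1,1-p}\}$$
for some $\lambda>0$.

Put $C_n=\Lambda_n\mathcal C_W$. These sets are convex, so Result 2.4 gives $\nu(C_n)\to1-p$. Any larger level set of $g$ eventually has posterior probability above $1-p$, so $\limsup\operatorname{Leb}C_n\le\operatorname{Leb}C$. Therefore
$$0\le\int_{C_n\triangle C}|g-\lambda|=\nu(C)-\nu(C_n)+\lambda(\operatorname{Leb}C_n-\operatorname{Leb}C)\longrightarrow0 .$$
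Since $\{g=\lambda\}$ is a null set, $\operatorname{Leb}(C_n\triangle C)\to0$. By Result 2.4, the closures of the $C_n$ converge to $C$ in the Hausdorff metric. Finally, $n/M_n^2\to0$, and so
$$\frac{nJ_W}{M_n}=\sup_{(u,z)\in C_n}\Big(u^2+\frac n{M_n^2}|z|^2\Big)^{1/2}\longrightarrow\tfrac12\chi^2_{d+1,1-p}.\qquad\square$$
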